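# An efficient approximation scheme for linear rebates in the allocation of a divisible good with regular concave valuations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A divisible good is shared efficiently among $n$ agents, and their Vickrey-Clarke-Groves (VCG) payments are partly returned through linear rebates. The best such rebates solve a program with a continuum of constraints. Chorppath, Bhashyam & Sundaresan approximate it to accuracy $\tau$ by sampling exponentially many constraints in $n$. Their guarantee omits some profiles, and the resulting mechanism can run a deficit. We give a deterministic linear program of size $n^{O(1)}\exp(O(\tau^{-1}\log^2((1+\Lambda)/\tau)))$, with absolute implied constants. It yields rebates that never cause a deficit and whose worst-case efficiency loss, over all profiles, is within $\tau$ of the best among linear rebates. We assume a common concave valuation function whose marginal values are nondecreasing in the type and satisfy a regularity condition with constant $\Lambda$. Every valuation of the form $\theta U(a)$, with $U$ continuous, concave and nondecreasing, qualifies with $\Lambda=0$. When $\Lambda$ may grow polynomially in $n$, running time polynomial in both $n$ and $1/\tau$ is impossible unless P = NP. We also show that uniform sampling needs exponentially many constraints for the valuation $\theta\log(1+a)$.**

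***Note to Practitioners*—Rebates fitted to randomly drawn bids can look much better than they are. For logarithmic utilities and many agents, we show that sampling can report a worst-case loss of at most 4% when the true optimum exceeds 8%. Under the assumptions above, our method brackets the optimum and needs no outside subsidy. The linear program is very large, so the result is a complexity guarantee and not a ready-made solver.**

***Index Terms*—Mechanism design, VCG redistribution, divisible good, approximation scheme, semi-infinite programming.**

## I. Introduction

A planner who shares out a resource that nobody owns wants an efficient allocation and truthful reports, and has no use for revenue. The VCG mechanism meets the first two aims but collects money, and by the theorem of Green & Laffont [1] exact budget balance is in general unattainable. One remedy is to give each agent a rebate that depends only on the reports of the others. For identical indivisible goods, Moulin [2] and Guo & Conitzer [3] found worst-case optimal rebates. These are linear in the ordered reports.

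Chorppath, Bhashyam & Sundaresan [4] posed the corresponding problem for a divisible good with concave valuations. Here the best linear rebates solve a program with two constraints for every type profile. Their main result [4, Th. 3] concerns the linear program (LP) obtained by sampling profiles uniformly. It asserts that, with high probability, the feasible set and the value of this LP are within $\tau$ of the true ones. The number of samples scales as $(\nu\tau)^{-n}$, up to logarithms and a factor depending on $n$. Profiles in which the types other than the highest sum to less than $\nu$ are left out. The authors identify the exponential growth and the cutoff $\nu$ as drawbacks, and note that their mechanism occasionally needs a subsidy.

The closest later work is by Thirumulanathan, Vinay, Bhashyam & Sundaresan [5]. For valuations $\theta U(a)$ with smooth, strictly concave $U$ and $U'(0)=\infty$, they use monotonicity and homogeneity of the payments to dispense with the cutoff. They then apply a general result on sampled convex programs. General bounds of this kind grow exponentially with the dimension of the sampled parameter; see Mohajerin Esfahani, Sutter & Lygeros [6]. For the different problem of a public project, Guo [7] observed that sampling overstates worst-case performance and used mixed integer programming instead. We know of no earlier guarantee for the divisible good that is polynomial in $n$.

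We give such a guarantee for a common valuation function satisfying Assumptions 1 and 2 below. The class contains the family of [4, Th. 4], the family of [5], and valuations that are not products. The degree of the polynomial does not depend on $\tau$ or on the valuation. The construction is deterministic, has no cutoff, and gives exact feasibility. We also prove that on this class, with a polynomially large regularity constant, there is no fully polynomial scheme unless P = NP.

Several tools are borrowed. Writing VCG payments as an integral over prices is in the spirit of Ausubel's clinching auction [8]. Monotonicity and scaling were used for this problem in [5]. Rounding in dynamic programs goes back to Ibarra & Kim [9], and limiting the accumulated error by merging along a balanced tree is a standard device (see, e.g., [10]). The passage from a dynamic program to an LP follows Martin, Rardin & Campbell [11]. The new steps are a separable approximation of the total payment that tracks few prices, a correction that makes approximately feasible rebates exactly feasible, and the two lower bounds.

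Section II sets up the model, and Section III constructs the relaxation. Section IV states the main results. Section V treats scalar strategy mechanisms, Section VI examines sampling, and Section VII concludes. The two longer proofs are in the appendices.

## II. Efficient Allocation and VCG Payments

There are $n\ge3$ agents and one unit of the good. An agent of type $t\in[0,1]$ values a share $a\in[0,1]$ at $v(a,t)$. Logarithms are natural unless a base is shown.

**Assumption 1.** *Each $v(\cdot,t)$ is continuous, concave and nondecreasing. Moreover $v(0,t)=v(a,0)=0$ and $v(1,1)=1$.*

The last condition only fixes the unit of money.

**Assumption 2.** *There is a known $\Lambda\ge0$ such that, for all $a\le a'$, the increment $I(t)=v(a',t)-v(a,t)$ is nondecreasing in $t$ and*
$$\frac{I(s)}{s}\le(1+\Lambda|s-t|)\frac{I(t)}{t}\qquad\text{for all }s,t\in(0,1].$$

Put $\Gamma=1+\Lambda$. Every product $tU(a)$ satisfying Assumption 1 has $\Lambda=0$. Kinks, saturation and an infinite slope at zero are all allowed. The valuation $\log_2(1+ta)$ has $\Lambda=1$, because $(1+ta)/(1+sa)\le1+|s-t|$.

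By symmetry we use ordered profiles, $\Theta=\{\theta:1\ge\theta_1\ge\dots\ge\theta_n\ge0\}$. The efficient surplus $\sigma(\theta)$ is the maximum of $\sum_iv(a_i,\theta_i)$ over $a_i\ge0$ with $\sum_ia_i\le1$. Let $\sigma_{-i}(\theta)$ be the same maximum with agent $i$ removed. The total VCG payment is
$$p(\theta)=\sum_i\sigma_{-i}(\theta)-(n-1)\sigma(\theta).\tag{1}$$

For a concave valuation, the *demand* at price $\lambda\ge0$ is the length of the part of $[0,1]$ on which its slope exceeds $\lambda$.

**Lemma 1.** *Take any $n$ continuous, concave, nondecreasing valuations vanishing at $0$. Let $x_i=x_i(\lambda)$ be their demands, $X=\sum_ix_i$ and $E=X-1$. Then*
$$\sigma=\int_0^\infty\min(1,X)\,d\lambda,\qquad p=\int_0^\infty g(x)\,d\lambda,$$
*where $g(x)=0$ for $E\le0$ and $g(x)=1-\sum_i(x_i-E)^+$ for $E\ge0$. The function $g$ is nondecreasing in each coordinate. If $E\ge0$ and $x_1$ is the largest coordinate, then*
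$$g(x)=\min\Big\{1,\ \sum_{i\ge2}\min(x_i,E)\Big\}.\tag{2}$$
*The minimum equals $1$ if $E\ge x_1$, and equals the sum if $E\le x_1$.*

*Proof:* Agent $i$ values $a_i$ at $\int_0^\infty\min(a_i,x_i)\,d\lambda$, so the first integral bounds $\sigma$ from above. Let $\lambda^*=\min\{\lambda\ge0:X(\lambda)\le1\}$. If $\lambda^*=0$, the allocation $a_i=x_i(0)$ attains the bound. Otherwise any $a_i\in[x_i(\lambda^*),x_i(\lambda^*-)]$ with sum $1$ attains it.

By (1), the integrand of $p$ is $\sum_i\min(1,X-x_i)-(n-1)\min(1,X)$, which is $g$. The two expressions for $g$ agree at $E=0$, and $x_i-E=1-\sum_{j\ne i}x_j$. This gives monotonicity.

For $E\ge0$ we also have $g=\sum_i\min(x_i,E)-E\le1$. If $E\le x_1$, this is the sum in (2). If $E\ge x_1$, then $g=1$ and the sum in (2) is $1+E-x_1\ge1$. ■

Let $e_k$ be the profile with $k$ ones followed by zeros. Put $\Delta_k=\theta_k-\theta_{k+1}$ with $\theta_{n+1}=0$, so that $\theta=\sum_k\Delta_ke_k$. Write $U=v(\cdot,1)$, $s_0=0$ and $s_k=\sigma(e_k)=kU(1/k)$. Then $s_k$ is nondecreasing, $s_k/k$ is nonincreasing, $1\le s_k\le k$ for $k\ge1$, and
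$$p(e_k)=ks_{k-1}-(k-1)s_k.\tag{3}$$
Define $\bar\sigma(\theta)=\sum_ks_k\Delta_k$ and $H=\sum_{k=1}^n1/k$.

**Lemma 2.** *Under Assumptions 1 and 2:*

*(a) $0\le p\le\sigma$, and both are nondecreasing in every type.*

*(b) Let $0<\theta_1\le t\le1$ and $\theta^*=(t/\theta_1)\theta$. Then $p(\theta)/\theta_1$ and $p(\theta^*)/t$ are within a factor $1+\Lambda t$ of each other. The same holds for $\sigma$.*

*(c) $\sigma\ge\theta_1/\Gamma$ and $\sigma/\Gamma\le\bar\sigma\le\Gamma H\sigma$.*

*(d) Each $v(a,\cdot)$ is Lipschitz with constant $2\Gamma$.*

*Proof:* Part (a) follows from Lemma 1, since demands are nondecreasing in the type.

Suppose that all slopes in one profile are at most $\alpha$ times those in another. Then the demands of the first at $\alpha\lambda$ are at most those of the second at $\lambda$. By Lemma 1, its $p$ and $\sigma$ are at most $\alpha$ times as large. With Assumption 2 this gives (b).

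For (c), note that $v(a,t)$ is within a factor $\Gamma$ of $tU(a)$. Hence $\sigma\ge\theta_ks_k/\Gamma$ for each $k$, and
$$\bar\sigma=\sum_k\theta_k(s_k-s_{k-1})\le\sum_k\theta_ks_k/k\le\Gamma H\sigma.$$
Every allocation has $\sum_i\theta_iU(a_i)=\sum_k\Delta_k\sum_{i\le k}U(a_i)\le\bar\sigma$, so $\sigma\le\Gamma\bar\sigma$.

For (d), we have $v(a,t)\le\Gamma t$, and for $0<s<t$,
$$0\le v(a,t)-v(a,s)=(t-s)\frac{v(a,t)}t+s\Big(\frac{v(a,t)}t-\frac{v(a,s)}s\Big)\le(\Gamma+\Lambda)(t-s).\qquad■$$

## III. Linear Rebate Mechanisms

### A. The worst-case problem

A linear rebate pays an agent $c_0+\sum_{j=1}^{n-1}c_jt_j$, where $t_j$ is the $j$th highest type among the other agents. It is shown in [4, Sec. III] that feasibility (no deficit) and voluntary participation force $c_0=c_1=0$. By [4, Lem. 1], voluntary participation is then equivalent to
$$S_k:=c_2+\dots+c_k\ge0\qquad(2\le k\le n-1).$$
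Set $S_0=S_1=S_n=0$. The total rebate $R=R_c$ is linear on $\Theta$:
$$R(\theta)=\sum_{k=1}^nW_k\Delta_k=\sum_{i=1}^n(W_i-W_{i-1})\theta_i,\qquad W_k=kS_{k-1}+(n-k)S_k,\quad W_0=0.\tag{4}$$

Let $C$ be the set of $(c,L)$ with all $S_k\ge0$, $0\le L\le1$, and
$$R(\theta)\le p(\theta)\le R(\theta)+L\sigma(\theta)\qquad\text{for all }\theta\in\Theta.\tag{5}$$
The least worst-case efficiency loss of a linear rebate is $V=\min\{L:(c,L)\in C\}$. This is problem (14) of [4].

### B. A deterministic relaxation

Fix $\tau\in(0,1/2]$ and put
$$\varepsilon=\frac\tau{20},\quad\gamma=1+\varepsilon,\quad\beta=\frac{\varepsilon}{\Gamma H},\quad\delta=\frac{\varepsilon\beta}{8\Gamma^2},\quad t_0=\frac\varepsilon\Gamma,\quad\zeta=\frac{\beta t_0}{8n},\quad M=n\Big\lceil\frac{2\Gamma n^2}\zeta\Big\rceil.$$
Let $m$ be the least integer with $\gamma^{1-m}\le\delta$.

*1) Grids:* A *grid profile* is a point of $\Theta$ whose coordinates are multiples of $1/M$. Obtain $\tilde v(\cdot,t)$ by interpolating $v(\cdot,t)$ linearly between the multiples of $1/M$ and then adding $a/M$. Write $\tilde\sigma$, $\tilde p$ and $\tilde d(\lambda,t)$ for the resulting surplus, payment and demand. The demand is a multiple of $1/M$ and is nondecreasing in $t$. It is $0$ for $\lambda\ge2M$ and $1$ for $\lambda<1/M$.

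Use the prices $\lambda_j=2M\gamma^{-j}$, $j\ge0$, and let $J$ be the first index with $\lambda_J<1/M$. For a grid profile put
$$x_{ij}=\tilde d(\lambda_j,\theta_i),\quad E_j=\sum_ix_{ij}-1,\quad b=\min\{j:E_j>0\},\quad b'=\min\{j:(n-1)E_j\ge1\}.$$
Then $E_j$ is nondecreasing in $j$, and $1\le b\le b'\le J$. The indices $b\le j<b+m$ form the *window*.

*2) Rounded excess demands:* Fix a binary tree of height $\lceil\log_2n\rceil$ whose leaves are $1,\dots,n$ in order. Put $\rho=1+\varepsilon/(2\lceil\log_2n\rceil+2)$. To *round* a number is to round it down to the set $\{0\}\cup\{\rho^u/M:u=0,1,\dots\}$.

For $j$ in the window, define a number $z_j$ at each node. At leaf $i$, round $x_{ij}-x_{ib}$. At an internal node, round the sum of the two children's numbers. Every number being rounded is $0$ or at least $1/M$, so each level loses at most a factor $\rho$. The total loss is at most a factor $e^{\varepsilon/2}\le\gamma$. Hence $y_j:=E_b+z_j(\mathrm{root})$ satisfies
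$$E_j/\gamma\le y_j\le E_j.\tag{6}$$

*3) Substitutes for payment and surplus:* Guided by (2), define for $j\ge b$
$$\hat g_j=\begin{cases}1,&j<b+m,\ y_j\ge x_{1j},\\ \sum_{i\ge2}\min(x_{ij},y_j),&j<b+m,\ y_j<x_{1j},\\ \min\{1,(n-1)E_j\},&j\ge b+m,\end{cases}$$
and set
$$P=\sum_{j\ge b}(\lambda_{j-1}-\lambda_j)\hat g_j,\qquad Q=\lambda_{b-1}+\sum_i\int_{\lambda_{b-1}}^\infty\tilde d(\lambda,\theta_i)\,d\lambda.$$

*4) The relaxed set:* Let $\hat C$ consist of the $(c,L)$ with $0\le L\le1$, with $S_k\ge0$ and $W_k\le p(e_k)$ for all $k$, and with
$$R\le\gamma P+\zeta,\qquad\gamma^{-2}P\le R+(L+\delta)Q+2\zeta\tag{7}$$
at every grid profile.

*5) The correction:* Given $(c,L)\in\hat C$, define $c^\circ$ through its partial sums:
$$S_k^\circ=\gamma^{-6}\Big(S_k-\frac{\beta s_k}n\Big)^+,\qquad L^\circ=\min(1,L+\tau).\tag{8}$$

## IV. Goodness of the Deterministic Approximation

There are exponentially many grid profiles, but $\hat C$ has a short description with auxiliary variables. This is part (a) of our main result.

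**Theorem 1.** *Let $v$ satisfy Assumptions 1 and 2, and let $n\ge3$ and $0<\tau\le1/2$.*

*(a) The set $\hat C$ is the projection of a polyhedron with at most*
$$n^{O(1)}\exp\Big(O\Big(\frac1\tau\log^2\frac{1+\Lambda}\tau\Big)\Big)\tag{9}$$
*variables and inequalities. These can be written down deterministically, using a number of arithmetic operations, comparisons and evaluations of $v$ of the same form. The implied constants are absolute.*

*(b) $C\subseteq\hat C$.*

*(c) For every $(c,L)\in\hat C$, the point $(c^\circ,L^\circ)$ lies in $C$. Moreover,*
$$\|c-c^\circ\|_\infty\le\tau s_n/n\le\tau,\qquad0\le R_c-R_{c^\circ}\le\tau\sigma\ \text{ on }\Theta.$$

*In particular, the LP value $\hat V=\min\{L:(c,L)\in\hat C\}$ satisfies $\hat V\le V\le\hat V+\tau$. Correcting an optimal solution gives rebates that satisfy feasibility and voluntary participation at every profile and have worst-case loss at most $V+\tau$.*

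The proof is in Appendix A. If $\tau$, $\Lambda$ and the queried values of $v$ are rational, the LP can be solved in time polynomial in (9) and in their bit lengths [12]. For product valuations the bound is $n^{O(1)}\exp(O(\tau^{-1}\log^2(1/\tau)))$, uniformly in $U$.

The theorem also covers the optimal-in-expectation problem of [4, Sec. III-B]. Given the means of the ordered types, maximize $\mathbb E[R_c]$ over $\hat C$ and apply (8). Every linear rebate satisfying feasibility and voluntary participation has $(c,1)\in C$. By (b) and (c), the corrected rebate therefore minimizes $\mathbb E[p-R]/\mathbb E[\sigma]$ among them to within $\tau$.

The next result, proved in Appendix B, limits how far the dependence on $\tau$ can be improved.

**Theorem 2.** *Let $n$ be given in unary, and let $v$ be given explicitly as a piecewise bilinear function on a rational rectangular grid, satisfying Assumptions 1 and 2 with $\Lambda=n^{17}$. It is NP-hard to compute $V$ to within $n^{-12}$.*

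Thus no algorithm for this class is polynomial in the input length, $\Lambda$ and $1/\tau$ together, unless P = NP. Suppose further that 3-SAT needs time exponential in the number of variables [13]. Since it reduces polynomially to this problem, there is then an $\alpha>0$ for which even an extra factor $\exp(\tau^{-\alpha})$ does not suffice.

These results have limits. Theorem 2 does not apply to product valuations. Theorem 1 treats a common valuation function and no side constraints on the allocation, whereas the model of [4] permits agent-dependent valuations and side constraints. Our distance between $\hat C$ and $C$ is in the maximum norm. The Euclidean distance is at most $\tau(1+s_n^2/n)^{1/2}$, which is $O(\tau)$ when $U(a)=O(\sqrt a)$.

Finally, [4, Th. 3] assumes only that $\sigma$ is Lipschitz, but some further hypothesis is needed. Take $n=4$ and $v(a,t)=f(t)\min(2a,1)$, with $f(t)=t/(1+\log(1/t))$. Then $\sigma=f(\theta_1)+f(\theta_2)$ is Lipschitz and $p=2f(\theta_3)$. The profiles $(1,1,t,0)$ survive every cutoff $\nu\le1$, and as $t\to0$ they force $c=0$.

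Yet $q$ uniform samples all have $\theta_3\ge1/q$ with probability $1-O(1/q)$. In that event, $c_2=0$, $c_3=1/(2+2\log q)$, $L=1$ satisfies (5) at the samples and at every $e_k$. So the distance between the sampled and true feasible sets does not decay as a power of $q$, contrary to the first assertion of [4, Th. 3]. Assumption 2 excludes this behavior near type $0$.

## V. Scalar Strategy Mechanisms

When the planner does not know the valuation functions, it can run VCG on surrogate valuations $\theta_iU(a_i)$ selected by scalar bids. Under the assumptions of [5], the design of linear rebates then reduces to program (23) of that paper, with loss measured against the surrogate surplus. By homogeneity this is our program with $\Lambda=0$. Theorem 1 therefore solves it to within $\tau$, with no deficit at any bid vector.

## VI. Comparison with Constraint Sampling

A sharper analysis of uniform sampling could not have given Theorem 1. Following [4], let $V(\nu)$ be the value when (5) is imposed only on profiles with $\theta_2+\dots+\theta_n\ge\nu$. Let $V_q(\nu)$ be the value when it is imposed only at the $e_k$ and at $q$ independent uniform samples from that set.

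**Theorem 3.** *Let $v(a,t)=t\log(1+a)$ and $0\le\nu\le1/2$. Then $V\ge V(\nu)>0.084$ for all $n\ge3$. For $n\ge20000$,*
$$\Pr\{V_q(\nu)\le0.04\}\ge1-2qe^{-n/800}.$$

*Proof:* Rescaling $v$ changes none of these values, so we leave it unnormalized. By (3), $p_k:=p(e_k)$ equals $k(k-1)\log\frac{k^2}{k^2-1}$ for $k\ge2$, and $p_1=0$. Thus $\frac{k-1}k\le p_k\le\frac k{k+1}$.

At the profile $(1,\frac12,0,\dots,0)$ the first agent receives everything, so $\sigma=\log2$ and $p=\frac12\log2$. Feasibility at $e_2$ gives $R=W_2/2\le\log(4/3)$ at this profile. Hence $V(\nu)\ge\frac12-\log_2(4/3)>0.084$.

Now take $S_k=0.98\,p_k/n$ for $2\le k\le n-1$. Since $0\le k(p_k-p_{k-1})\le2$, equation (4) gives $0.98(p_k-2/n)\le W_k\le0.98\,p_k$. So (5) holds with $L=0.04$ at every $e_k$.

Let $k=\lceil n/200\rceil$. At any profile with $\theta_k\ge0.99$,
$$0.96\le0.99\cdot0.98\,(1-202/n)\le R\le0.98\le0.99\,p_k\le p\le\sigma\le1,$$
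so (5) holds there as well. By the Chernoff bound, a uniform point of $[0,1]^n$ has fewer than $n/200$ coordinates in $[0.99,1]$ with probability at most $e^{-n/800}$. The cutoff retains at least half of the cube. A union bound finishes the proof. ■

This is the valuation simulated in [4]. Those simulations suggested that the loss tends to zero as $n$ grows. For linear rebates and the worst-case criterion, Theorem 3 shows that it does not.

## VII. Conclusions

For a common valuation satisfying Assumptions 1 and 2, with $\Lambda$ and the accuracy fixed, near-optimal linear rebates come from an LP of size polynomial in the number of agents. They satisfy feasibility and voluntary participation exactly. Uniform sampling can require exponentially many constraints. With polynomially large $\Lambda$, a fully polynomial scheme would imply P = NP. Whether one exists for product valuations remains open, as does the extension to agent-dependent valuations.

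## Appendix A: Proof of Theorem 1

We first bound the errors made by the grids and by $P$ and $Q$. We then write (7) compactly. The main step is Lemma 5, which shows that the correction removes every deficit.

**Lemma 3.** *Let $\hat\theta$ be $\theta\in\Theta$ with each coordinate rounded up to a multiple of $1/M$. Then $|\sigma(\theta)-\tilde\sigma(\hat\theta)|\le\zeta$ and $|p(\theta)-\tilde p(\hat\theta)|\le\zeta$. For $(c,L)\in\hat C$, also $|R(\theta)-R(\hat\theta)|\le\zeta$.*

*Proof:* Rounding the types raises $\sigma$ by at most $2\Gamma n/M$, by Lemma 2(d). Interpolation lowers it by at most $n^2/M$. Indeed $\sigma\le n$, and replacing each $a_i$ by $\lceil(M-n)a_i\rceil/M$ gives an allocation on the grid that keeps a fraction $1-n/M$ of the value. The term $a/M$ raises $\sigma$ by at most $1/M$.

The net change has size at most $\Gamma n^2/M$, and the same holds for each $\sigma_{-i}$. By (1), $p$ changes by at most $2\Gamma n^3/M\le\zeta$. In $\hat C$ we have $0\le W_k\le n$, so by (4) $R$ changes by at most $n^2/M$. ■

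**Lemma 4.** *At every grid profile:*

*(a) $\tilde\sigma\le Q\le\gamma\tilde\sigma$.*

*(b) $\tilde p/\gamma\le P\le\gamma^2\tilde p+\delta\tilde\sigma$.*

*(c) If some $k$ has $k-1\ge(1-2\varepsilon)n$ and $\tilde d(\delta\tilde\sigma,\theta_k)\ge1/n$, then $P\le\gamma^4\tilde p$.*

*Proof:* Total demand exceeds $1$ on $[0,\lambda_b]$ and is at most $1$ on $[\lambda_{b-1},\infty)$. Lemma 1 gives (a), and also $\lambda_b\le\tilde\sigma$.

Put $g_j=g(x_{1j},\dots,x_{nj})$ and $P_0=\sum_{j\ge b}(\lambda_{j-1}-\lambda_j)g_j$. The integrand of $\tilde p$ is nonincreasing in the price. Comparing upper and lower sums gives $\tilde p\le P_0\le\gamma\tilde p$.

In the window we have $g_j/\gamma\le\hat g_j\le\gamma g_j$. If $y_j\ge x_{1j}$, both numbers are $1$. Suppose $y_j<x_{1j}$. Then (2) and (6) give $g_j\le\gamma\hat g_j$. If also $E_j\le x_{1j}$, they give $\hat g_j\le g_j$. Otherwise $g_j=1$ and $\hat g_j\le1+E_j-x_{1j}\le\gamma$, because $E_j\le\gamma x_{1j}$.

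For $j\ge b+m$, equation (2) gives $g_j\le\hat g_j\le1$. The weights of these terms sum to $\lambda_{b+m-1}\le\delta\tilde\sigma$. This proves (b).

Under the hypothesis of (c), $x_{ij}\ge1/n$ for $i\le k$ and $j\ge b+m$. For these $j$, equation (2) gives
$$g_j\ge(k-1)\min(1/n,E_j)\ge(1-2\varepsilon)\hat g_j\ge\gamma^{-3}\hat g_j.$$
Hence $P\le\gamma^3P_0\le\gamma^4\tilde p$. ■

**Proof of part (a).** Fix candidate values $1\le b\le b'\le J$. Given nonincreasing grid types on the leaves below a node, define the node's *label* to consist of:

- the first and last of these types;
- the sums of $x_{ij}$ over these leaves, for $j\in\{b-1,b,b'-1,b'\}$;
- the node's $m$ numbers $z_j$.

The labels of two siblings show whether their type sequences can be concatenated in nonincreasing order. If so, they determine the parent's label. All attainable labels can thus be listed from the leaves upward.

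The root label shows whether $b$ and $b'$ are the true indices of the profile. We discard root labels for which they are not. A *class* is the set of grid profiles with given $b$, $b'$ and root label.

Within a class, $\theta_1$ and all the $y_j$ are fixed, and $b'$ tells which term attains the minimum in $\hat g_j$ for $j\ge b+m$. So $P$ and $Q$ are each a constant plus a sum of functions of single types. By (4), each inequality in (7) reads
$$f_0+\sum_if_i(\theta_i)\le0\quad\text{throughout the class},\tag{10}$$
where $f_0$ and each $f_i(t)$ are explicit affine functions of $(c,L)$.

For each class and each of the two inequalities, introduce a variable $F(u,\ell)$ for every node $u$ and attainable label $\ell$. Impose:

- $F(i,\ell)\ge f_i(t)$ whenever leaf $i$ has label $\ell$ under type $t$;
- $F(u,\ell)\ge F(u',\ell')+F(u'',\ell'')$ whenever labels $\ell',\ell''$ of the children $u',u''$ combine to $\ell$;
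- $f_0+F(\mathrm{root},\ell_0)\le0$, where $\ell_0$ is the root label of the class.

By induction, the first two families force $F(u,\ell)$ to be at least the maximum of $\sum f_i(\theta_i)$ over the sequences below $u$ with label $\ell$. These maxima themselves satisfy the two families. So the system is solvable exactly when (10) holds.

Each $z_j$ takes at most $B=O(\varepsilon^{-1}\log n\,\log(nM))$ values. A node therefore has at most $K=(M+1)^2(nM+1)^4B^m$ labels. There are at most $J^2K$ classes, each contributing $O(nK^2)$ variables and inequalities. Constructing them takes a number of operations polynomial in $n$, $J$ and $K$.

Both $M$ and $J$ are $(n\Gamma/\varepsilon)^{O(1)}$. With $D=\log(\Gamma/\varepsilon)+\log\log n$, we have $m=O(D/\varepsilon)$ and $\log B=O(D)$. Thus
$$\log B^m=O\big(\varepsilon^{-1}\log^2(\Gamma/\varepsilon)+\varepsilon^{-1}(\log\log n)^2\big).$$
If $\log n\le\varepsilon^{-2}$, the first term absorbs the second. Otherwise the second is at most $\sqrt{\log n}\,(\log\log n)^2=O(\log n)$. This proves (9).

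**Proof of part (b).** Let $(c,L)\in C$. Only (7) needs checking. At a grid profile, Lemmas 3 and 4 give $R\le p\le\gamma P+\zeta$ and
$$\gamma^{-2}P\le p+\zeta+\delta Q\le R+L\sigma+\zeta+\delta Q\le R+(L+\delta)Q+2\zeta.$$

**Proof of part (c).** Fix $(c,L)\in\hat C$. For any $\theta\in\Theta$, apply (7) at $\hat\theta$ and use Lemmas 3 and 4. Since $\varepsilon\le1/40$, we obtain at $\theta$
$$R\le\gamma^3p+2\delta\sigma+4\zeta,\tag{11}$$
$$R\le\gamma^5p+4\zeta\quad\text{if Lemma 4(c) applies at }\hat\theta,\tag{12}$$
$$\gamma^{-3}p\le R+\gamma(L+\delta)\sigma+6\zeta.\tag{13}$$
If $\theta_1\ge t_0$, Lemma 2(c) also gives $6\zeta\le\varepsilon\sigma$.

Put $S'_k=(S_k-\beta s_k/n)^+$, and define $W'$ and $R'$ from $S'$ by (4). Then $R_{c^\circ}=\gamma^{-6}R'$. The differences $D_k=W_k-W'_k$ lie in $[0,\beta s_k]$. By Lemma 2(c),
$$0\le R-R'\le\beta\bar\sigma\le\varepsilon\sigma.\tag{14}$$

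**Lemma 5.** *$R'\le\gamma^6p$ on $\Theta$.*

*Proof:* Call $k\ge1$ a *record* if $W'_k>W'_j$ for all $0\le j<k$. Let $r(k)$ be the largest record not exceeding $k$, or $0$ if there is none. Then $W'_{r(k)}\ge W'_k$ and $e_{r(k)}\le e_k$. Replacing $\theta$ by $\sum_k\Delta_ke_{r(k)}$ therefore does not decrease $R'$ and does not increase $p$.

We may thus assume that $\theta\ne0$ and that $\Delta_k>0$ only at records. Rescaling preserves this property, and $1+\Lambda t_0\le\gamma$. By Lemma 2(b), it suffices to prove $R'\le\gamma^5p$ for such profiles with $\theta_1\ge t_0$.

Let $k$ be a record. If $S'_k>0$, then $k\le n-1$ and $D_k\ge(n-k)\beta s_k/n$. If $S'_k=0$, then
$$kS'_{k-1}=W'_k>W'_{k-1}\ge(n-k+1)S'_{k-1}.$$
In that case $S'_{k-1}>0$ and $k>(n+1)/2$, so
$$D_k\ge k\beta s_{k-1}/n\ge(k-1)\beta s_k/n\ge\beta s_k/3.$$
Either way $D_k\ge\beta/n$, and therefore
$$R-R'=\sum_kD_k\Delta_k\ge\beta t_0/n=8\zeta.\tag{15}$$

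Call a record *weak* if $D_k<\varepsilon\beta s_k$. By the bounds just proved, a weak record has $S'_k>0$ and $1\le n-k<\varepsilon n$. Hence $k-1>(1-2\varepsilon)n$, and
$$p(e_n)\ge p(e_{k+1})\ge W_{k+1}\ge(k+1)S_k\ge(k/n)^2\beta s_n\ge\beta s_n/2.\tag{16}$$

*Case 1: weak records contribute at most half of $\bar\sigma=\sum_ks_k\Delta_k$.* Then $R-R'\ge\varepsilon\beta\bar\sigma/2\ge4\delta\sigma$. Averaging with (15) gives $R-R'\ge2\delta\sigma+4\zeta$. Now (11) gives $R'\le\gamma^3p$.

*Case 2: they contribute more than half.* Let $k$ be the smallest weak record. Then $0<\bar\sigma\le2s_n\theta_k$. Using $\tilde\sigma(\hat\theta)\le2\sigma\le2\Gamma\bar\sigma$ and (16), we get
$$\delta\tilde\sigma(\hat\theta)\le4\delta\Gamma s_n\theta_k=\frac{\varepsilon\beta s_n\theta_k}{2\Gamma}<\frac{\theta_k\,p(e_n)}\Gamma.$$

By (3), $p(e_n)$ is the slope of the chord of $U$ over $[\frac1n,\frac1{n-1}]$. Concavity and Assumption 2 show that $v(\cdot,\hat\theta_k)$ has slope at least $\theta_kp(e_n)/\Gamma$ on $(0,1/n)$. So does $\tilde v(\cdot,\hat\theta_k)$, because $n$ divides $M$. Thus Lemma 4(c) applies at $\hat\theta$. Inequalities (12) and (15) give $R'\le\gamma^5p$. ■

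Lemma 5 says that $R_{c^\circ}\le p$. Together with (14) and $\gamma^6\le1+7\varepsilon$, it gives
$$0\le R-R_{c^\circ}=(R-R')+(\gamma^6-1)R_{c^\circ}\le8\varepsilon\sigma.\tag{17}$$

Next we bound the loss. If $\theta_1\ge t_0$, then (13), $p\le\sigma$ and $2\delta\le\varepsilon$ give $p\le R+(L+6\varepsilon)\sigma$. If $0<\theta_1<t_0$, rescaling by Lemma 2(b) gives $p/\gamma\le R+\gamma(L+6\varepsilon)\sigma$. In both cases $p\le R+(L+9\varepsilon)\sigma$.

By (17), $p-R_{c^\circ}\le(L+17\varepsilon)\sigma$. Also $p-R_{c^\circ}\le\sigma$ and $S^\circ_k\ge0$. Hence $(c^\circ,L^\circ)\in C$.

Finally, for $2\le k\le n-1$ we have $(n+1)S_k\le W_k+W_{k+1}\le2s_n$. Therefore
$$0\le S_k-S^\circ_k\le\beta s_n/n+6\varepsilon S_k\le13\varepsilon s_n/n.$$
Taking consecutive differences gives $\|c-c^\circ\|_\infty\le\tau s_n/n$. □

## Appendix B: Proof of Theorem 2

We reduce from Exact Cover, which is NP-complete [14]: given a finite set and a family of its subsets, decide whether some subfamily partitions the set. We first encode the instance in a finite minimization problem. We then build a valuation for which this problem governs $\sup p/\sigma$ and every feasible rebate is negligible. Auxiliary symbols are local to this appendix.

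Number the elements $1,\dots,r$ and the subsets $r+1,\dots,G$, where $G\ge2$. For $1\le k,l\le G$, let $A_{kl}=1$ if $k$ is an element belonging to subset $l$, and $A_{kl}=0$ otherwise. In particular $A_{kk}=0$. Let $\chi_k=\mathbf 1\{k\le r\}$. An exact cover exists if and only if $Az=\chi$ for some $z\in\{0,\dots,8\}^G$.

Put $n=8G$ and $\eta=n^{-5}$. A *kind* is a pair $(l,\iota)$, with a *group* $l\in\{1,\dots,G\}$ and $\iota\in\{0,1\}$. Order the $2G$ kinds lexicographically. For $1\le k\le G$ define
$$u_k(l,\iota)=8\Big(l-\frac{G+1}2\Big)+\frac{\operatorname{sgn}(k-l)}2+\eta\Big(k+\iota A_{kl}-\frac{(n-1)k+\chi_k}7\,\mathbf 1\{l=k\}\Big).$$

The term containing $\eta$ has size at most $n^{-3}/8$. Hence $|u_k|\le n/2$, and $u_k$ is nondecreasing in the kind. It is also nondecreasing in $k$. When $l\in\{k,k+1\}$, the sign term rises by $1/2$ from $k$ to $k+1$. Otherwise the last term does not fall.

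Let $u_k^*=u_k(k,0)=u_k(k,1)$ and $N_k=8(G-k)+4$. To each kind assign
$$\omega=\sum_k\big[N_k(u_k-u_k^*/n)-(u_k-u_k^*)^+\big].$$
This is nondecreasing in the kind because $N_k\ge1$, and $|\omega|\le n^3/4$.

Now give each agent $i$ a kind, with group $l_i$ and values $u_{ik}$ and $\omega_i$. Put
$$Z_k=\sum_iu_{ik},\qquad\Phi=\sum_{k,i}(u_{ik}-Z_k)^++\sum_i\omega_i.$$

**Lemma 6.** *The minimum of $\Phi$ is $0$ if an exact cover exists, and is at least $4\eta$ otherwise.*

*Proof:* With $Y_k=Z_k-u_k^*$, we have $\Phi=\sum_k\Phi_k$, where
$$\Phi_k=N_kY_k+\sum_i\big[(u_{ik}-u_k^*-Y_k)^+-(u_{ik}-u_k^*)^+\big].\tag{18}$$
Let $n_k$ be the number of agents in group $k$, and put $h_k=N_k-n_k/2-\sum_{l>k}n_l$. The bracket in (18) is at least $-Y_k$ if $l_i>k$, and at least $0$ if $l_i<k$. It equals $(|Y_k|-Y_k)/2$ if $l_i=k$. Thus
$$\Phi_k\ge h_kY_k+n_k|Y_k|/2.\tag{19}$$

Suppose every $n_k$ is $8$, and let $z_l$ count the agents of kind $(l,1)$. Then $h_k=0$, and summing the definition of $u_k$ gives $Y_k=\eta(Az-\chi)_k$. If $Az=\chi$, then $\Phi=0$ by (18). Otherwise $\Phi\ge4\eta$ by (19).

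Suppose instead that some $n_k\ne8$. The largest such $k$ has $|h_k|\ge1/2$. We first set $\eta=0$, which preserves (18) and (19), and show that $\Phi\ge1/4$. With $T=8\sum_i(l_i-\frac{G+1}2)$, the definitions give
$$Y_k=T+h_k,\qquad\sum_kh_k=-T/8,\qquad\sum_kn_kY_k=(n-1)T.$$
The last identity uses $\sum_{i,j}\operatorname{sgn}(l_j-l_i)=0$. Summing (19) yields
$$\Phi\ge\sum_kh_k^2-T^2/8+(n-1)|T|/2.$$
This is at least $1/4$ when $|T|\le4(n-1)$.

For larger $|T|$, use $|h_k|\le n$ and $|u_{ik}-u_k^*|\le n$ in (18). If $T>0$, we get $\Phi_k\ge N_k(|T|-n)-n^2$. If $T<0$, we get $\Phi_k\ge(n-N_k)(|T|-n)-n^2$. Since $\sum_kN_k=nG/2$, both cases give $\Phi\ge\frac{nG}2(|T|-3n)\ge1/4$.

Restoring $\eta$ moves each $u_{ik}$ and $u_k^*$ by at most $n^{-3}/8$. It therefore moves $\Phi$ by at most $G(2n^2+4n)n^{-3}/8<1/8$. So $\Phi>4\eta$ whenever some $n_k\ne8$. ■

We now build the valuation. A nonincreasing step function $d$ with values in $[0,1]$, vanishing from price $2$ on, is the demand of the concave valuation $a\mapsto\int_0^\infty\min(a,d(\lambda))\,d\lambda$. Give each kind the following demand:

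- *Low part:* $\frac1{n-1}+\eta u_k$ on the prices $[1-\frac kG,\,1-\frac{k-1}G)$, for $k=1,\dots,G$.
- *High part:* $\frac1{2n}+\frac{3\eta}{2G}\omega$ on the prices $[1,2)$.

Low parts lie in $(\frac1n,\frac1{n-1}+n^{-4}]$, and high parts lie in $[0.45/n,\,0.55/n]$.

Consider a profile of kinds. At high prices $X<1$. On the $k$th low interval, $X>1$ and $g=1-\eta\sum_i(u_{ik}-Z_k)^+\ge2/3$. Lemma 1 then gives
$$p-\tfrac23\sigma=-\eta\Phi/G.\tag{20}$$

Next arrange demands $d^1\le\dots\le d^{4G}$ as follows. The function $d^1$ equals the high part of the first kind on all of $[0,2)$. The function $d^{2j}$ is the demand of the $j$th kind. The function $d^{2j+1}$ has the low part of kind $j$ and the high part of kind $j+1$.

Let $v^0(\cdot,j/(4G))$ be the valuation with demand $d^j$. Put $v^0(\cdot,0)=0$ and interpolate linearly in the type. The slopes of $v^0$ in $a$ lie in $[0,2]$ and are nondecreasing in the type, so the demands are nondecreasing in the type too. Write $p^0$ and $\sigma^0$ for its payment and surplus. We claim that
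$$\sup_{\theta\ne0}\frac{p^0}{\sigma^0}\ \begin{cases}=2/3&\text{if an exact cover exists},\\ \le2/3-16n^{-11}&\text{otherwise}.\end{cases}\tag{21}$$

Suppose some type is at most $1/(4G)$. Then $E\le0.55/n+n^{-3}$ at every price. By (2), $g\le0.6\min(1,X)$, so $p^0\le0.6\,\sigma^0$.

Otherwise, replace each type by a nearest type of the form $2j/(4G)$, $j\ge1$. The result is a profile of kinds. Low parts do not decrease, and high parts do not increase. The integrand $g-\frac23\min(1,X)$ then does not decrease:

- At high prices $g=0$ and $X$ does not increase.
- At a low price where $X\le1$ beforehand, the integrand was nonpositive and becomes nonnegative.
- At the other low prices $\min(1,X)$ stays $1$, and $g$ is monotone.

Thus $p^0-\frac23\sigma^0\le-\eta\min\Phi/G$ by (20), with equality at a minimizing profile of kinds. Since $\sigma^0\le2$, Lemma 6 proves (21).

Finally, let $v(a,t)=v^0(a,t)+\xi ta$ with $\xi=n^{-15}$. The slope of $v$ in $a$, divided by $t$, is at least $\xi$. As a function of $t$, this ratio is constant on $(0,1/(4G)]$ and is Lipschitz with constant at most $8G\cdot4G+2(4G)^2=n^2$. So Assumption 2 holds with $\Lambda=n^2/\xi=n^{17}$.

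The added term raises $\sigma$ and each $\sigma_{-i}$ by at most $\xi\theta_1$, so $|p-p^0|\le n\xi\theta_1$. At the profiles $e_k/(4G)$, total demand under $v^0$ is below $1$, so $p^0=0$. Every $(c,L)\in C$ therefore has $W_k\le n\xi$, and hence $0\le R\le n\xi\theta_1$. Also $\sigma^0\ge v^0(1,\theta_1)\ge\theta_1/(2n)$. Consequently, for $\theta\ne0$,
$$\Big|\frac{p-R}\sigma-\frac{p^0}{\sigma^0}\Big|\le2n(2n+1)\xi\le n^{-12}.$$

So $V$ is within $n^{-12}$ of the supremum in (21), and an estimate of $V$ to within $n^{-12}$ decides the instance. Dividing $v$ by $v(1,1)$ gives Assumption 1 and changes neither $V$ nor $\Lambda$. The function is piecewise bilinear on a rational grid and is constructed in polynomial time. □
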